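# A Short Proof of the Price of Anarchy Bound for Traffic Networks with Mixed Autonomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lazar, Coogan, and Pedarsani studied nonatomic routing of human-driven and autonomous vehicles, with fixed demands and Bureau of Public Roads (BPR) delays of degree at most $\sigma$. They proved that if platooned and nonplatooned spacings differ by a factor of at most $k$ on each road, the Price of Anarchy (PoA) is at most $k^\sigma/(1-\xi(\sigma))$, where $\xi(\sigma)=\sigma(\sigma+1)^{-(\sigma+1)/\sigma}$. We give a short, self-contained proof of the full theorem. It holds each road's capacity at its equilibrium value and sums one scalar inequality over the roads, with no auxiliary game and no distinction between capacity models. Rescaling one variable recovers their low-asymmetry and bicriteria bounds, and improves the PoA bound to $k^\sigma$ when $k^\sigma\ge\sigma+1$. A three-road example then determines the worst-case PoA and bicriteria exactly, provided that the vehicle type taking more space may differ between roads.

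## I. INTRODUCTION

Autonomous vehicles can travel in platoons, so the capacity of a shared road depends on the mix of vehicles using it. Selfish routing can then waste time in two ways: it can put too much traffic on a road, and it can put the wrong kind of traffic there. The Price of Anarchy, the worst ratio of total delay at equilibrium to optimal total delay, measures the combined loss.

Lazar, Coogan, and Pedarsani [1] bound this ratio by $k^\sigma/(1-\xi(\sigma))$ for BPR delays of degree at most $\sigma$ and degree of asymmetry at most $k$. Their proof constructs an auxiliary game with one vehicle type, whose piecewise cost functions load the costlier vehicles first. They bound the PoA of that game through six cases, then compare its optimum with the original one. Their other two bounds come from a separate argument, with a two-variable maximization for each capacity model.

The six cases arise because the vehicle mix changes along the auxiliary cost curve. If the mix is held at its equilibrium value, the curve is an ordinary BPR function, and the elementary estimate for one vehicle type applies directly.

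**Motivating Example.** Take a road with affine delay. At equilibrium it carries total flow $f$ and has delay $c=t+af$. In another routing it carries $f'$ and has delay $c'=t+a'f'$. The slopes depend on the mix, but $a\le ka'$. Therefore

$$
cf'=(t+af')f'+a(f-f')f'\le k\,c'f'+\tfrac14\,cf .
$$

Summed over all roads, the left side is at least the equilibrium cost, since equilibrium traffic uses shortest paths. This gives the affine bound $4k/3$.

The general proof has the same shape. In the model of [1], we

1. prove the main bound of [1] from the variational inequality and one scalar inequality,
2. obtain the other two bounds of [1] from the same two facts, with improvements for large $k$, and
3. show that the best of the resulting bounds are tight when either vehicle type may be the costlier one on a road.

The two lemmas are proved in the appendix, in a few lines each. No proof relies on a cited result.

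## II. RELATED WORK

### A. Congestion Games and Wardrop Equilibria

The equilibrium notion is Wardrop's [3]. Its expression as a variational inequality, our Lemma 1, is due to Smith [4].

### B. Multiclass Traffic

Perakis [5] bounds the PoA for asymmetric costs under a positive semidefiniteness assumption that mixed autonomy violates [1]. Kapoor and Shin [6] treat delays that depend on the flow of each type. They combine the variational inequality with a road-by-road estimate, split according to which routing has more total flow on the road. The proof of our Lemma 2 makes a split of the same kind. Their explicit bounds differ from those here. For example, for affine delays shared by all types they obtain $2a_{\max}$, where $a_{\max}$ is the largest normalized coefficient.

### C. Price of Anarchy

With one vehicle type, the PoA is $4/3$ for affine delays [7] and $1/(1-\xi(\sigma))$ for polynomials of degree $\sigma$ with nonnegative coefficients [8]. We follow the short proofs of these results by Correa, Schulz, and Stier-Moses [9], [10], and Lemma 2 is their scalar estimate.

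Placing a free multiplier on the optimal cost is also a known technique; see Harks [11] and Roughgarden's smoothness framework [12]. A two-regime formula like that of Corollary 1 occurs for approximate equilibria with one vehicle type [13].

### D. Autonomy

The closest work is [1], which extends the affine results of [2]. From [1] we take the model, the statements of Theorems 1, 2(a), and 3(a), and the observation that changing the mix changes a delay by a factor of at most $k^\sigma$. What we add is the way Lemma 2 is applied: at the equilibrium capacity, and with a rescaled flow.

Later work applies the bounds of [1] to the cost of introducing autonomous vehicles [14] and extends their affine case to more vehicle types [15]. Mehr and Horowitz [16] reduce mixed traffic to a single type when all roads have the same asymmetry. We know of no other proof of Theorem 1 in full generality, and no earlier statement of Corollary 1.

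## III. NETWORK MODEL

We use the model of [1]. A directed network has roads $i\in[n]=\{1,\dots,n\}$ and finitely many commodities. Each commodity has an origin, a destination, a fixed demand, and a vehicle type, human-driven or autonomous. A *routing* $z$ divides each demand among the paths from its origin to its destination.

Let $x_i$ and $y_i$ be the resulting human-driven and autonomous flows on road $i$, and let $f_i=x_i+y_i$. Both types experience the same delay $c_i=c_i(x_i,y_i)$. The social cost is

$$
C(z)=\sum_{i\in[n]}c_if_i .
$$

A *social optimum* minimizes $C$. An *equilibrium* is a routing in which every commodity uses only its minimum-delay paths.

### A. Capacity Models

Road $i$ has length $d_i>0$. On it, a platooned vehicle occupies space $\bar h_i>0$ and any other vehicle occupies $h_i>0$. Let $\alpha_i=y_i/f_i$, with $\alpha_i=0$ on an empty road. The capacity is

$$
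m_i=\frac{d_i}{\theta_i\bar h_i+(1-\theta_i)h_i}. \tag{1}
$$

In capacity model 1, autonomous vehicles platoon behind either type, and $\theta_i=\alpha_i$. In model 2, they platoon only behind each other, and $\theta_i=\alpha_i^2$. In both, the denominator lies between $h_i$ and $\bar h_i$.

### B. Delay Model

Delays have the BPR form, with real parameters $t_i,\rho_i\ge0$ and $\sigma_i\ge1$:

$$
c_i=t_i\big(1+\rho_i(f_i/m_i)^{\sigma_i}\big)=t_i+(a_if_i)^{\sigma_i}. \tag{2}
$$

Here $a_i:=(t_i\rho_i)^{1/\sigma_i}/m_i$ contains all dependence on the vehicle mix.

## IV. BOUNDING THE PRICE OF ANARCHY

We first prove the main theorem of [1], then show what else the proof gives.

**Definition 1.** For $k,\sigma\ge1$, the class $\mathcal C_{k,\sigma}$ consists of the costs (2), under either capacity model, for which every road has *degree of asymmetry* $\max(h_i/\bar h_i,\bar h_i/h_i)\le k$ and *polynomial degree* $\sigma_i\le\sigma$.

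By (1), the coefficients $a_i$ and $a_i'$ of a road under any two routings satisfy

$$
a_i\le k\,a_i' . \tag{3}
$$

We abbreviate

$$
\xi=\xi(\sigma)=\frac{\sigma}{\sigma+1}(\sigma+1)^{-1/\sigma}<1 .
$$

**Theorem 1** ([1, Theorem 1]). *In any game with costs in $\mathcal C_{k,\sigma}$, every equilibrium $z^{\rm EQ}$ and social optimum $z^{\rm OPT}$ satisfy*

$$
C(z^{\rm EQ})\le\frac{k^\sigma}{1-\xi(\sigma)}\,C(z^{\rm OPT}).
$$

*Proof.* Write $f_i,a_i,c_i$ for the values at $z^{\rm EQ}$, and $f_i',a_i',c_i'$ for those at $z'=z^{\rm OPT}$. The theorem follows by rearranging

$$
C(z^{\rm EQ})\le\sum_i c_if_i'\le k^\sigma C(z')+\xi\,C(z^{\rm EQ}). \tag{4}
$$

The first inequality is the case $D=1$ of the variational inequality.

> **Lemma 1.** If a routing $z'$ carries $D>0$ times every demand of the equilibrium $z^{\rm EQ}$, then $D\,C(z^{\rm EQ})\le\sum_i c_if_i'$.

The second uses a fact about real numbers.

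> **Lemma 2.** Let $t,a,f,u\ge0$ and $1\le p\le\sigma$. If $c=t+(af)^p$ and $\gamma\ge t+(au)^p$, then $cu\le\gamma u+\xi\,cf$.

On each road, $k\ge1$, $\sigma_i\le\sigma$, and (3) give

$$
k^\sigma c_i'\ \ge\ t_i+(ka_i'f_i')^{\sigma_i}\ \ge\ t_i+(a_if_i')^{\sigma_i}. \tag{5}
$$

So Lemma 2, with $u=f_i'$ and $\gamma=k^\sigma c_i'$, yields $c_if_i'\le k^\sigma c_i'f_i'+\xi\,c_if_i$. Summing over $i$ completes (4). ∎

For $k=1$, Theorem 1 is the classical bound for BPR delays. Line (5) is the only step that mixed autonomy adds to the classical proof.

**Remark 1.** The proof uses only (2) and (3). It therefore covers any number of vehicle types, and any capacity model in which each road's capacity varies by a factor of at most $k$. It does not require delay to be monotone in the flow of each type.

The same lemmas give two more theorems, whose parts (a) are Theorems 2 and 3 of [1].

**Theorem 2.** *In the setting of Theorem 1:*

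*(a) If $k\xi<1$, then $C(z^{\rm EQ})\le C(z^{\rm OPT})/(1-k\xi)$.*

*(b) If $k^\sigma\ge\sigma+1$, then $C(z^{\rm EQ})\le k^\sigma C(z^{\rm OPT})$.*

*Proof.* Let $z'$ carry $D>0$ times every demand, and let $s\ge1$. As in (5),

$$
s^\sigma c_i'\ \ge\ t_i+(sa_i'f_i')^{\sigma_i}\ \ge\ t_i+(a_i\,sf_i'/k)^{\sigma_i}.
$$

Apply Lemma 2 with $u=sf_i'/k$ and $\gamma=s^\sigma c_i'$, and multiply by $k/s$. This gives $c_if_i'\le s^\sigma c_i'f_i'+(k\xi/s)\,c_if_i$. Summing and using Lemma 1,

$$
\Big(D-\frac{k\xi}{s}\Big)\,C(z^{\rm EQ})\le s^\sigma C(z'). \tag{6}
$$

Now take $D=1$ and $z'=z^{\rm OPT}$. For (a), set $s=1$. For (b), define

$$
\kappa:=k(\sigma+1)^{-1/\sigma},\qquad\text{so that}\qquad \kappa^\sigma=\frac{k^\sigma}{\sigma+1},\quad k\xi=\frac{\sigma\kappa}{\sigma+1}. \tag{7}
$$

The hypothesis of (b) says that $\kappa\ge1$. Set $s=\kappa$ in (6) and multiply by $\sigma+1$. ∎

**Theorem 3.** *Let $z^{\rm EQ}$ be an equilibrium of a game with costs in $\mathcal C_{k,\sigma}$. Let $q^{\rm OPT}$ be a social optimum after every demand is multiplied by $D$. Then $C(z^{\rm EQ})\le C(q^{\rm OPT})$ in each of these cases:*

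*(a) $D=1+k\xi$;*

*(b) $k\xi\ge\sigma$ and $D=k^{\sigma/(\sigma+1)}$.*

*Proof.* By (6), the conclusion holds whenever $D=s^\sigma+k\xi/s$ for some $s\ge1$. For (a), take $s=1$. For (b), take $s=(k\xi/\sigma)^{1/(\sigma+1)}\ge1$. Then $k\xi/s=\sigma s^\sigma$, and $(\sigma+1)s^\sigma=k^{\sigma/(\sigma+1)}$. ∎

## V. ESTABLISHING LOWER BOUNDS BY EXAMPLE

The *PoA of the class* $\mathcal C_{k,\sigma}$ is the supremum of $C(z^{\rm EQ})/C(z^{\rm OPT})$ over all equilibria of its games with positive optimal cost. Its *bicriteria* is the least $D$ for which the conclusion of Theorem 3 always holds. One network gives lower bounds for both. It is Example 1 of [1] with a constant-delay road added, as in Pigou's example [17].

**Example 1.** Fix $\varepsilon>0$. One unit of each vehicle type must cross a network of three parallel roads with delays

$$
c_1=\varepsilon+(kx+y)^\sigma,\qquad c_2=\varepsilon+(x+ky)^\sigma,\qquad c_3=\varepsilon+k^\sigma .
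$$

These arise in capacity model 1 from $d_i=1$, $\sigma_i=\sigma$, and the following parameters.

| Road | $t_i$ | $\rho_i$ | $h_i$ | $\bar h_i$ |
|---|---|---|---|---|
| 1 | $\varepsilon$ | $1/\varepsilon$ | $k$ | $1$ |
| 2 | $\varepsilon$ | $1/\varepsilon$ | $1$ | $k$ |
| 3 | $\varepsilon+k^\sigma$ | $0$ | $1$ | $1$ |

The routings below never mix types on roads 1 and 2, so the calculations also hold in model 2.

Send the human-driven unit along road 1 and the autonomous unit along road 2. All three delays equal $\varepsilon+k^\sigma$, so this is an equilibrium, of cost $2(\varepsilon+k^\sigma)$.

To route $D$ units of each type, choose $u\in[0,D]$. Send $u$ autonomous units along road 1, $u$ human-driven units along road 2, and the rest along road 3. The cost is $2(D\varepsilon+u^{\sigma+1}+(D-u)k^\sigma)$. As $\varepsilon\to0$, its ratio to the equilibrium cost tends to

$$
R(D,u)=D-u+u^{\sigma+1}/k^\sigma .
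$$

In particular, using (7),

$$
R(D,D)=\frac{D^{\sigma+1}}{k^\sigma},\qquad R(D,\kappa)=D-k\xi\quad\text{if }\kappa\le D. \tag{8}
$$

**Corollary 1.** *For all $k,\sigma\ge1$ and either capacity model, the class $\mathcal C_{k,\sigma}$ has*

$$
\text{PoA}=\begin{cases}\dfrac1{1-k\xi}, & k^\sigma<\sigma+1,\\[2mm] k^\sigma, & k^\sigma\ge\sigma+1,\end{cases}
\qquad
\text{bicriteria}=\begin{cases}1+k\xi, & k\xi<\sigma,\\[1mm] k^{\sigma/(\sigma+1)}, & k\xi\ge\sigma.\end{cases}
$$

*Proof.* If $k^\sigma<\sigma+1$, then $k\xi<\kappa<1$. Thus Theorems 2 and 3 supply all the upper bounds.

The PoA lower bounds follow from $R(1,1)=k^{-\sigma}$ and, when $\kappa<1$, from $R(1,\kappa)=1-k\xi$.

For the bicriteria, it suffices to find $u\in[0,D]$ with $R(D,u)<1$ whenever $D$ is below the stated value. If $k\xi\ge\sigma$, take $u=D$ in (8). If $k\xi<\sigma$ and $D\ge\kappa$, take $u=\kappa$. If $k\xi<\sigma$ and $D<\kappa$, then $R(D,D)<\kappa^{\sigma+1}/k^\sigma=k\xi/\sigma<1$. ∎

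For affine delays, the PoA of the class is therefore $4/(4-k)$ up to $k=2$, and $k$ beyond that. For the customary BPR degree $\sigma=4$, it is $k^4$ once $k\ge5^{1/4}\approx1.5$. In that range, the bound of Theorem 1 exceeds the exact value by a factor of about $2.15$.

## VI. CONCLUSION

Holding capacities at their equilibrium values reduces the main theorem of [1] to the classical scalar estimate and one comparison of coefficients. A rescaling gives inequality (6), which contains all three bounds of [1]. Together with Example 1, it determines the PoA and bicriteria of $\mathcal C_{k,\sigma}$.

Example 1 uses two-sided asymmetry: each vehicle type is the costlier one on some road. If autonomous vehicles never take more space than human-driven ones, the upper bounds still hold, but we do not claim that they are tight. As in [1], demands are fixed and each road's delay depends only on its own traffic.

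## VII. APPENDIX

### A. Proof of Lemma 1

Let commodity $j$ have demand $\delta_j$ and minimum path delay $\pi_j$ at equilibrium. Then $C(z^{\rm EQ})=\sum_j\delta_j\pi_j$. The sum $\sum_i c_if_i'$ charges each unit of flow in $z'$ the equilibrium delay of its path, so it is at least $\sum_jD\delta_j\pi_j$. ∎

### B. Proof of Lemma 2

If $u\ge f$, then $\gamma\ge c$ and the claim follows. Otherwise write $u=rf$ with $0\le r<1$. Then $\gamma\ge t+r^p(af)^p\ge r^\sigma c$, so

$$
(c-\gamma)u\le r(1-r^\sigma)\,cf\le\xi\,cf .
$$

The last step holds because $r-r^{\sigma+1}$ is concave, with derivative zero at $r=(\sigma+1)^{-1/\sigma}$, where its value is $\xi$. ∎
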